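# The Secrecy Capacity Region of a Class of Erasure Broadcast Channels with RMSI and Transmitter CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pakravan, Ahmadzadeh and Hodtani recently proposed inner and outer bounds for secure communication over degraded broadcast channels with non-causal channel state information (CSI) at the transmitter and receiver message side information (RMSI). Their bounds use one Gel'fand–Pinsker auxiliary variable for both receivers. We determine exactly how far these results can be improved on a class of finite-alphabet channels. In this class the eavesdropper's channel is arbitrary, and each legitimate receiver observes the eavesdropper's output together with a randomly erased additional symbol. The additional symbol must satisfy a regularity condition, which holds if it is a function of the input and the state, or if it reveals the state. For stochastic encoders and every two-receiver RMSI configuration, we obtain a single-letter secrecy capacity region with two nested auxiliary variables. In particular, the Chen–Vinck rate is optimal for one receiver. With complementary RMSI, the region is at most twice the single-auxiliary region with time sharing. A family of defective memories shows that the factor two is best possible, even if the single auxiliary variable spans any fixed number of channel uses. The same family violates both proposed outer bounds by an unbounded factor.

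## I. Introduction

In a broadcast channel (BC), one transmitter serves several receivers [2]. When the channel depends on a random state known in advance to the transmitter, the capacity to one receiver is given by the Gel'fand–Pinsker formula [3]. Memories with stuck cells are a basic example [4]. The two-receiver problem is harder even for degraded channels. Steinberg [5] gave inner and outer bounds for it, and found the capacity region when the stronger receiver also knows the state.

Secrecy creates a further difficulty, already for one receiver. Combining wiretap coding [6], [7] with Gel'fand–Pinsker coding, Chen and Vinck [8] achieved the rate
$$\max_{p(v,x|s)}\big[I(V;Y)-\max\{I(V;S),I(V;Z)\}\big].$$
This rate is not optimal in general [9], [10]. The secrecy capacity is known when the receiver knows the state and is less noisy than the eavesdropper [9], when the main channel is deterministic [10], and in certain models where secrecy comes only from a key or from correlated sources [10], [11]. The usual upper bound for degraded channels treats the state and the eavesdropper separately. For the Gaussian channel, such a bound is within half a bit of capacity [12].

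RMSI arises in the downlink of two-way relaying. Oechtering and Skoglund [13] solved the complementary case when the transmitter and one receiver know the state. Asadi, Ong and Johnson [14] gave an inner bound for all RMSI configurations. With non-causal CSI, they proved it tight for degraded channels whose stronger receiver knows the state. Neither work includes an eavesdropper. Secure broadcasting with RMSI and no state was studied in [15], and with state and no RMSI in [16].

Pakravan, Ahmadzadeh and Hodtani [1] combined the three features. For complementary RMSI, their inner bound is
$$R_j\le I(V;Y_j)-\max\{I(V;S),I(V;Z)\},\qquad j=1,2. \tag{1}$$
They state an outer bound containing the same two inequalities, and a similar pair of bounds for non-complementary RMSI. This raises two questions. Can one auxiliary variable serve two unequal receivers? Can a converse produce the penalty $\max\{I(V;S),I(V;Z)\}$ with the same $V$ in both terms? On the class studied here, the first answer is no and the second is yes. For a common message without secrecy, a single auxiliary variable was already known to be insufficient on non-degraded channels [17].

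Our contributions are the following.

- We find the secrecy capacity region of the *regular erasure-advantage* BCs defined in Section II, for stochastic encoders and every two-receiver RMSI configuration. The receivers need not know the state, and their outputs need not be deterministic. To our knowledge, the result is new even for one receiver.
- On this class and with complementary RMSI, we show that (1), combined with time sharing between single-receiver codes, loses at most a factor of two. The factor is sharp.
- We give binary-input, physically degraded channels on which the outer bounds of [1, Theorems 2 and 4] fail by an unbounded factor, even with deterministic encoders.

The coding scheme combines the superposition structure of [5], [14] with the likelihood encoder and soft covering of [10], [21]. The new part is the converse. It varies the erasure probability while keeping the code fixed, and selects the auxiliary variables according to the slopes of the resulting convex functions. The derivative calculation is the one underlying EXIT functions [19], and the use of fictitious receivers is related to channel enhancement [20]. BCs that switch randomly between two components, without transmitter CSI, were studied in [18].

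Section II gives the models and definitions. Section III proves the capacity results. Section IV compares them with [1] on a defective memory, and Section V concludes.

## II. Channel Models and Definitions

### A. Channel Models

Alphabets are finite, logarithms are natural, and $x^+=\max\{x,0\}$. The states are i.i.d. with distribution $p(s)$ and are known non-causally to the transmitter. The channel $p(y_1,y_2,z|x,s)$ is memoryless, and $Z$ is the eavesdropper's output.

We use the message structure of [14]. Receiver $j$ requests a common message $M_0$ and a message $M_j=(M_{jp},M_{jk})$. The part $M_{jk}$ is known to the other receiver. The five parts are uniform, mutually independent, and independent of the states. We write $R_j=R_{jp}+R_{jk}$ and $W=(M_0,M_1,M_2)$. The models of [1] are two special cases.

**Model 1: Complementary RMSI.** Each receiver knows the other's message, so $R_0=R_{1p}=R_{2p}=0$.

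**Model 2: Non-complementary RMSI.** Receiver 2 knows $M_1$ and receiver 1 has no side information, so $R_0=R_{1p}=R_{2k}=0$.

**Erasure-advantage channels.** Fix a channel $p(z,t|x,s)$. For $\eta\in[0,1]$, let
$$Y_{(\eta)}=\begin{cases}(Z,T)&\text{with probability }\eta,\\ (Z,\mathsf e)&\text{with probability }1-\eta,\end{cases}$$
where $\mathsf e$ is an erasure symbol and erasures are independent of everything else. An *erasure-advantage BC* has $Y_j=Y_{(\eta_j)}$, with $0\le\eta_2\le\eta_1\le1$. Only the marginal channels matter, so we take $(X,S)-Y_1-Y_2-Z$ to be a Markov chain.

### B. Definitions

**Definition 1:** A code of length $n$ consists of a stochastic encoder $p(x^n|w,s^n)$ and two decoders. Each decoder estimates its requested messages from its output sequence and its side information. The encoder is *deterministic* if $X^n$ is a function of $(W,S^n)$.

**Definition 2:** A rate tuple is *achievable* if there are codes with these rates whose average error probability and leakage rate $L_n=\frac1nI(W;Z^n)$ tend to zero. The *secrecy capacity region* is the closure of the set of achievable tuples.

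In Models 1 and 2, the condition $L_n\to0$ is equivalent to the three equivocation conditions of [1].

**Definition 3:** An erasure-advantage BC is *regular* if there is a function $\Theta=\theta(X,S)$ such that
$$p(z,t|x,s)=p(z|x,s)\,p(t|\theta(x,s),z) \tag{2}$$
and
$$I(\Theta;Z,T)\ge I(\Theta;S)\quad\text{for every distribution on }\mathcal X\times\mathcal S. \tag{3}$$

Regularity holds, for an arbitrary $p(z|x,s)$, in both of the following cases.

1. $T$ is a function of $(X,S)$. Take $\Theta=T$.
2. $S$ is a function of $(Z,T)$. Take $\Theta=(X,S)$.

The first case includes the ordinary erasure BC in which the two receivers and the eavesdropper read $T=t(X,S)$ with probabilities $\lambda_1\ge\lambda_2>\lambda_3$. Indeed, with $\eta_j=(\lambda_j-\lambda_3)/(1-\lambda_3)$, receiver $j$'s reading and $Y_{(\eta_j)}$ can be simulated from each other.

**Definition 4:** For an auxiliary variable $V$, put
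$$c(V)=\max\{I(V;S),I(V;Z)\}.$$
Let $\mathcal R$ be the set of nonnegative rate tuples satisfying
$$R_0+R_2\le I(U;Y_2)-c(U), \tag{4}$$
$$R_0+R_1+R_{2p}\le I(V;Y_1)-c(V), \tag{5}$$
$$R_0+R_2+R_{1p}\le I(U;Y_2)+I(V;Y_1|U)-c(V) \tag{6}$$
for some finite-valued $U,V$ with $U-V-(X,S)-(Y_1,Y_2,Z)$ and $S\sim p(s)$.

## III. Main Results

We prove an inner bound for all channels, and then a matching outer bound for the class of Definition 3.

**Theorem 1.** For every discrete memoryless BC with non-causal transmitter CSI, the secrecy capacity region contains $\mathcal R$. If the distribution used in (4)–(6) satisfies $I(X,S;Z)<H(S)$, deterministic encoders suffice.

**Proof.** Scale a tuple in $\mathcal R$ by a factor slightly below one. Each of (4)–(6) then becomes strict unless its left side is zero. Suppose first that all three are strict.

Split $M_{1p}=(M',M'')$, with rates $R'+R''=R_{1p}$. We choose the split and two randomization rates $r_0\le r$ so that $r_0>c(U)$, $r>c(V)$, and
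$$R_0+R_2+R'+r_0<I(U;Y_2), \tag{7}$$
$$R_0+R_1+R_{2p}+r<I(V;Y_1), \tag{8}$$
$$R''+r-r_0<I(V;Y_1|U)\quad\text{or}\quad R''+r-r_0=0. \tag{9}$$
To do so, take $r>c(V)$ such that (5) and (6) remain strict with $r$ in place of $c(V)$. Since $c(U)\le c(V)$, the sum $R'+r_0$ can be given any value in $(c(U),\,r+R_{1p}]$. Put
$$\rho=\max\{c(U),\ r+R_{1p}-I(V;Y_1|U)\}.$$
Then $R_0+R_2+\rho<I(U;Y_2)$. The choice $R'+r_0=\min\{\rho+\epsilon,\,r+R_{1p}\}$ satisfies (7) and (9) for small $\epsilon>0$.

If the left side of (4) or (6) is zero, receiver 2 requests nothing. We then replace $U$ by $V$ and need only (8). If the left side of (5) is zero, receiver 1 requests nothing. We then replace $V$ by $U$ and need only (7). In both cases we take $r_0=r$ and $R''=0$. The zero tuple is trivial.

**Random Codebook:** For each $\bar w=(m_0,m_{1k},m',m_2)$, draw $e^{nr_0}$ sequences $u^n(\bar w,l_0)$ independently from $\prod_i p(u_i)$. For each of these and each $m''$, draw $e^{n(r-r_0)}$ sequences $v^n(\bar w,l_0,m'',l_1)$ independently from $\prod_i p(v_i|u_i)$.

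Define a distribution $\mathsf Q$ as follows. Choose the messages and $(l_0,l_1)$ uniformly. Draw $(X^n,S^n)$ from $\prod_i p(x_i,s_i|v_i)$ using the selected codeword, and apply the channel.

**Encoding:** Given $(w,s^n)$, draw $X^n$ from $\mathsf Q(x^n|w,s^n)$, or arbitrarily if this is undefined. Let $\mathsf P$ be the resulting distribution when the states are i.i.d.

We use the superposition soft-covering lemma [10] in the following form. Consider a random superposition codebook with inner rate $r_0$ and total rate $r$. Pass a uniformly selected codeword through a memoryless channel with output $O$. If $r_0>I(U;O)$ and $r>I(U,V;O)$, then the expected total variation distance between the output distribution and $p_O^n$ tends to zero.

For each fixed $w$, the lemma applies with $O=S$ and with $O=Z$. Thus, on average over codebooks,
$$\|\mathsf Q_{WS^n}-\mathsf P_W\,p_S^n\|_{\rm TV}\to0,\qquad \|\mathsf Q_{WZ^n}-\mathsf P_W\,p_Z^n\|_{\rm TV}\to0. \tag{10}$$
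The distributions $\mathsf P$ and $\mathsf Q$ have the same conditional law of inputs and outputs given $(W,S^n)$. The first limit therefore gives $\|\mathsf P-\mathsf Q\|_{\rm TV}\to0$ on average.

**Decoding:** Each receiver searches only among indices consistent with its side information. Receiver 2 looks for a unique index whose $u^n$ is jointly typical with $y_2^n$. Receiver 1 looks for a unique index whose $(u^n,v^n)$ is jointly typical with $y_1^n$.

**Analysis of Probability of Error:** Under $\mathsf Q$, averaged over codebooks, the selected codewords, inputs, states and outputs are i.i.d. They are therefore jointly typical with probability tending to one. By the packing lemma [22], condition (7) excludes a wrong inner index at receiver 2. At receiver 1, condition (8) excludes a wrong inner index, and (9) excludes a correct inner index with a wrong outer index. The error probability vanishes under $\mathsf Q$, and hence under $\mathsf P$.

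**Equivocation Computation:** Let $\tau_n=\|\mathsf P_{WZ^n}-\mathsf P_Wp_Z^n\|_{\rm TV}$. By (10), its expectation tends to zero. By maximal coupling and Fano's inequality, both $H(Z^n|W)$ and $H(Z^n)$ are within $n\tau_n\ln|\mathcal Z|+\ln2$ of $nH(Z)$. Some sequence of codebooks therefore has vanishing error probability and leakage rate.

**Deterministic Encoding:** This step is the source form of soft covering [21]. Choose $0<\kappa<H(S)-I(X,S;Z)$, and let $\mathcal A$ be the set of triples $(x^n,s^n,z^n)$ with
$$p_S^n(s^n)\,p(z^n|x^n,s^n)\le e^{-n\kappa}p_Z^n(z^n).$$
By the law of large numbers, the codebooks can also be chosen so that $\mathsf P(\mathcal A)\to1$.

Draw a table of inputs $F(w,s^n)\sim\mathsf P(x^n|w,s^n)$ independently for all $(w,s^n)$, and use it as a deterministic encoder. The expected error probability is unchanged. The eavesdropper's conditional distribution is
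$$\mathsf P_F(z^n|w)=\sum_{s^n}p_S^n(s^n)\,p(z^n|F(w,s^n),s^n),$$
and its mean is $\mathsf P(z^n|w)$. The contribution of $\mathcal A$ is a sum of independent terms in $[0,e^{-n\kappa}p_Z^n(z^n)]$. Its variance is thus at most $e^{-n\kappa}p_Z^n(z^n)\mathsf P(z^n|w)$. Summing standard deviations and using the Cauchy–Schwarz inequality gives
$$\mathbb E\,\|\mathsf P_F(\cdot|w)-\mathsf P(\cdot|w)\|_1\le e^{-n\kappa/2}+2\mathsf P(\mathcal A^c|w).$$
The average over $w$ tends to zero, so some sequence of tables is reliable and secure. $\square$

**Theorem 2.** For a regular erasure-advantage BC, every achievable tuple lies in $\mathcal R$. Hence $\mathcal R$ is the secrecy capacity region. With $N=|\mathcal X||\mathcal S|$, it suffices to take $|\mathcal U|\le N+3$ and $|\mathcal V|\le(N+3)(N+1)$.

**Remark 1:** Setting $R_{1k}=R_{2k}=0$ gives the secrecy capacity region without RMSI. Taking $Z$ constant removes the secrecy requirement.

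**Proof.** For an auxiliary variable $G$ with $G-(X,S)-(Z,T)$, define
$$a(G)=I(G;T|Z),\qquad b(G)=I(G;S)-I(G;Z).$$
Since $I(G;Y_{(\eta)})=I(G;Z)+\eta a(G)$, the right sides of (4), (5) and (6) equal, respectively,
$$\begin{aligned}&\eta_2a(U)-b(U)^+,\\ &\eta_1a(V)-b(V)^+,\\ &\eta_1a(V)-b(V)^+-(\eta_1-\eta_2)a(U).\end{aligned} \tag{11}$$
For the cardinality bounds, replace $V$ by $(U,V)$ and apply the support lemma [22] twice. First reduce $U$, preserving $p(x,s)$ and the four numbers $a(U),b(U),a(V),b(V)$. Then reduce $V$ for each value of $U$, preserving $p(x,s|u)$ and the contributions to $a(V)$ and $b(V)$. The distributions now range over a compact set, so it suffices to prove (4)–(6) up to vanishing terms.

Fix a code of length $n$, and let $W_0$ consist of all messages except $M_{1p}$. Fano's inequality gives, with $\epsilon_n\to0$,
$$R_0+R_2\le\tfrac1nI(W_0;Y_2^n)+\epsilon_n, \tag{12}$$
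$$R_0+R_1+R_{2p}\le\tfrac1nI(W;Y_1^n)+\epsilon_n, \tag{13}$$
$$R_{1p}\le\tfrac1nI(W;Y_1^n|W_0)+\epsilon_n. \tag{14}$$
For (13), observe that receiver 1 decodes $M_{1k}$. It can then simulate $Y_2^n$ and run receiver 2's decoder.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $(X,S,Z,T)=(X_J,S_J,Z_J,T_J)$ and $\bar a=I(X,S;T|Z)$. For $K\in\{\emptyset,W_0,W\}$, define
$$f_K(\eta)=H(Y_{(\eta)})-\tfrac1nH(Y_{(\eta)}^n|K),\qquad 0\le\eta\le1.$$
Then
$$\tfrac1nI(K;Y_{(\eta)}^n)=f_K(\eta)-f_\emptyset(\eta). \tag{15}$$

Lemma 1 below shows that these functions are nonnegative, nondecreasing and convex, and that $0\le f'_{W_0}(\eta_2)\le f'_W(\eta_1)\le\bar a$. It also supplies variables with $U-V-(X,S)$ and
$$a(U)=f'_{W_0}(\eta_2),\qquad a(V)=f'_W(\eta_1),$$
such that both $G=U$ and $G=V$ satisfy
$$b(G)\le\Big(\max_{0\le\eta\le1}\,[\eta a(G)-f_W(\eta)]\Big)^+. \tag{16}$$

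Let $(G,K,\eta^*)$ be either $(U,W_0,\eta_2)$ or $(V,W,\eta_1)$. The convex function $f_K$ lies above its tangent at $\eta^*$, so
$$\eta a(G)-f_K(\eta)\le\eta^*a(G)-f_K(\eta^*)\quad\text{for all }\eta\in[0,1].$$
Setting $\eta=0$ shows that $\eta^*a(G)-f_K(\eta^*)+f_K(0)$ is nonnegative. Since $f_W\ge f_K$ and $f_K(0)\ge0$, this quantity also bounds the maximum in (16). Consequently,
$$\eta^*a(G)-b(G)^+\ge f_K(\eta^*)-f_K(0). \tag{17}$$

Secrecy enters through the endpoint $\eta=0$, where $Y_{(0)}$ is equivalent to $Z$. By (15) and monotonicity,
$$f_K(0)\le f_\emptyset(0)+L_n\le f_\emptyset(\eta)+L_n\quad\text{for all }\eta\in[0,1]. \tag{18}$$
Combining (15), (17) and (18) yields
$$\tfrac1nI(K;Y^n_{(\eta^*)})\le\eta^*a(G)-b(G)^++L_n.$$
Together with (11)–(13), this proves (4) and (5) up to $L_n+\epsilon_n$.

Finally, add (12) and (14), and use (15):
$$\begin{aligned}R_0+R_2+R_{1p}&\le f_W(\eta_1)-f_\emptyset(\eta_2)-\big[f_{W_0}(\eta_1)-f_{W_0}(\eta_2)\big]+2\epsilon_n\\ &\le f_W(\eta_1)-f_W(0)-(\eta_1-\eta_2)a(U)+L_n+2\epsilon_n\\ &\le\eta_1a(V)-b(V)^+-(\eta_1-\eta_2)a(U)+L_n+2\epsilon_n.\end{aligned}$$
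The second line uses (18) and the convexity of $f_{W_0}$. The third uses (17). This gives (6), and it remains to prove the lemma.

**Lemma 1.** For every code on a regular erasure-advantage BC, the following hold.

1. Each $f_K$ is a polynomial that is nonnegative, nondecreasing and convex on $[0,1]$. Moreover, $f'_{W_0}\le f'_W\le\bar a$ there.
2. Whenever $0\le a_2\le a_1\le\bar a$, there are finite-valued $U,V$ with $U-V-(X,S)-(Z,T)$, $a(U)=a_2$ and $a(V)=a_1$, both satisfying (16).

**Proof.** Subadditivity and concavity of entropy give $f_K\ge0$. The entropies of the erasure patterns cancel in the definition of $f_K$, leaving
$$f_K(\eta)=H(Z)+\eta H(T|Z)-\frac1n\sum_{E\subseteq\{1,\dots,n\}}\eta^{|E|}(1-\eta)^{n-|E|}H(Z^n,T_E|K).$$
Let $Y_{(\eta)}^{\setminus i}$ denote all outputs except the $i$th. Differentiating one coordinate at a time gives
$$f'_K(\eta)=H(T|Z)-\frac1n\sum_{i=1}^nH\big(T_i\,\big|\,K,Z_i,Y_{(\eta)}^{\setminus i}\big)=I\big(K,J,Y_{(\eta)}^{\setminus J};T\,\big|\,Z\big).$$
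This is nonnegative. By data processing, it does not decrease when $\eta$ increases or $K$ is enlarged. Memorylessness gives the chain $(K,J,Y_{(\eta)}^{\setminus J})-(X,S)-(Z,T)$, so it is at most $\bar a$. This proves the first assertion.

For the second, we construct a family $G_\xi$, $-1\le\xi\le2$, every member of which satisfies (16).

*The range $0\le\xi\le1$.* Put
$$G_\xi=\big(W,J,Y_{(\xi)}^{J-1},S_{J+1}^n\big).$$
Telescoping $H(Y_{(\xi)}^i,S_{i+1}^n|W)$ from $i=0$ to $i=n$ gives
$$\tfrac1n\big[H(Y_{(\xi)}^n|W)-H(S^n|W)\big]=H(Y_{(\xi)}|G_\xi)-H(S|G_\xi). \tag{19}$$
Since $H(S^n|W)=nH(S)$, it follows that
$$f_W(\xi)=I(G_\xi;Y_{(\xi)})-I(G_\xi;S)=\xi a(G_\xi)-b(G_\xi).$$
Thus (16) holds, by taking $\eta=\xi$.

*The range $-1\le\xi<0$.* Let $G_\xi$ equal $G_0$ with probability $1+\xi$ and be erased otherwise, independently of everything else. Then
$$b(G_\xi)=(1+\xi)b(G_0)=-(1+\xi)f_W(0)\le0,$$
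so (16) holds.

*The range $1<\xi\le2$.* Let $G_\xi$ consist of $G_1$ and an independently erased copy of $\Theta$, delivered with probability $\xi-1$. Then
$$\begin{aligned}a(G_\xi)-b(G_\xi)&=I(G_\xi;Z,T)-I(G_\xi;S)\\ &=f_W(1)+(\xi-1)\big[I(\Theta;Z,T|G_1)-I(\Theta;S|G_1)\big]\ \ge\ f_W(1).\end{aligned}$$
The inequality is (3), applied to each conditional distribution of $(X,S)$ given $G_1$. Thus (16) holds, by taking $\eta=1$.

Every member satisfies $G_\xi-(X,S)-(Z,T)$. The function $\xi\mapsto a(G_\xi)$ is continuous, with $a(G_{-1})=0$. By (2), $a(G_2)=I(\Theta;T|Z)=\bar a$. The intermediate value theorem gives $\xi_2\le\xi_1$ with $a(G_{\xi_j})=a_j$. A copy of $G_{\xi_2}$ can be generated from $G_{\xi_1}$ by further independent erasures. Take $V=G_{\xi_1}$ and let $U$ be this copy. This proves Lemma 1 and Theorem 2. $\square$

For the two models of [1], the region has a simpler form.

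**Theorem 3.** Consider a regular erasure-advantage BC. The secrecy capacity region $\mathcal C^{\rm c}$ of Model 1 consists of the nonnegative pairs satisfying
$$R_1\le I(V;Y_1)-c(V),\qquad R_2\le I(U;Y_2)-c(U) \tag{20}$$
for some $U-V-(X,S)-(Y_1,Y_2,Z)$. The region $\mathcal C^{\rm nc}$ of Model 2 is obtained by replacing $R_1$ with $R_1+R_2$ in (20). The secrecy capacity to receiver $j$ alone is
$$C_j=\max_{p(v,x|s)}\,[I(V;Y_j)-c(V)]. \tag{21}$$

**Proof.** Both models have $R_0=R_{1p}=0$, and we must show that (6) can be omitted. If $c(V)-c(U)\le I(V;Y_1|U)$, then (4) implies (6). Otherwise,
$$I(U;Y_1)-c(U)>I(V;Y_1)-c(V).$$
Replacing $V$ by $U$ then relaxes (5) and makes (6) identical to (4).

The upper bound in (21) follows from (20). It is attained by taking $U$ constant for $j=1$, and $U=V$ for $j=2$. $\square$

## IV. The Defective-Memory Version of the Bounds

We now measure the loss caused by imposing $U=V$ in (20). To make the comparison favorable to (1), we allow block coding, time sharing, and codes that ignore one receiver. Let $\mathcal P_k$ be the closed convex hull of the nonnegative pairs satisfying
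$$kR_j\le\big[I(V;Y_j^k)-\max\{I(V;S^k),I(V;Z^k)\}\big]^+,\qquad j=1,2, \tag{22}$$
for some $p(v,x^k|s^k)$.

Fix $0<\delta\le1/4$ and put $\gamma=\delta^{3/2}$. Consider a memory with input $X\in\{0,1\}$ and the following cells.

| State $S$ | Probability | Stored symbol $T$ |
|---|---|---|
| $0$ (stuck) | $(1-\gamma)(1-\delta)/2$ | $0$ |
| $1$ (stuck) | $(1-\gamma)(1-\delta)/2$ | $1$ |
| $*$ (writable) | $(1-\gamma)\delta$ | $X$ |
| $\circ$ (writable and marked) | $\gamma$ | $X+2$ |

Receiver 1 reads every cell. Receiver 2 reads each cell with probability $1/2$, and the eavesdropper with probability $1/4$. This is a regular erasure-advantage BC with $\eta_1=1$ and $\eta_2=1/3$.

**Theorem 4.** Every regular erasure-advantage BC satisfies
$$\mathcal P_1\subseteq\mathcal C^{\rm c}\subseteq2\mathcal P_1. \tag{23}$$
For the memory above, the following hold as $\delta\to0$.

1. $C_1=(1+o(1))\,\delta\ln2$ and $C_2=(1+o(1))\frac\gamma3\ln2$. Both $\mathcal C^{\rm c}$ and $\mathcal C^{\rm nc}$ contain a pair $\big((1-o(1))C_1,\,(1-o(1))C_2\big)$ that is achievable with deterministic encoders.
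2. If $k=o(1/\delta)$, every pair in $\mathcal P_k$ satisfies $R_1/C_1+R_2/C_2\le1+o(1)$.
3. Every pair in the regions stated in [1, Theorems 1–4] has $R_1=O(\delta^{3/2})$.

Thus the factor two in (23) cannot be reduced, even if $\mathcal P_1$ is replaced by $\mathcal P_k$ for any fixed $k$. The outer bounds of [1] are exceeded by a factor of order at least $\delta^{-1/2}$.

**Proof.** The first inclusion in (23) follows from Theorem 1. By (21), $\mathcal P_1$ contains $(C_1,0)$ and $(0,C_2)$. Therefore $2\mathcal P_1$ contains $[0,C_1]\times[0,C_2]$, which contains $\mathcal C^{\rm c}$.

For the memory, we first show that every $p(v,x|s)$ and every $0\le\lambda<1$ satisfy
$$\lambda I(V;T)-I(V;S)\le g(\lambda):=\gamma\ln2+\frac{\delta^2}{2(1-\lambda)}. \tag{24}$$
The indicator $B$ of the event $S=\circ$ is a function of $S$ and also a function of $T$. The left side of (24) is therefore at most $\lambda I(V;T|B)-I(V;S|B)$. The event $B=1$ contributes at most $\gamma\ln2$.

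Now condition on $B=0$ and $V=v$, and write $(1+m)/2$ for the conditional probability of $T=1$. Let $D_T$ be the divergence of the conditional law of $T$ from the uniform law on $\{0,1\}$. Let $D_S$ be the divergence of the conditional law of $S$ from $\pi=p(s|B=0)$. Put $\phi(0)=1-m$, $\phi(1)=1+m$ and $\phi(*)=1+|m|$. Since $\phi(T)\le\phi(S)$, Jensen's inequality gives
$$D_T=\mathbb E\ln\phi(T)\le\mathbb E\ln\phi(S)\le D_S+\ln\sum_s\pi(s)\phi(s)\le D_S+\delta|m|.$$
Pinsker's inequality gives $D_T\ge m^2/2$, so
$$\lambda D_T-D_S\le\delta|m|-\frac{(1-\lambda)m^2}{2}\le\frac{\delta^2}{2(1-\lambda)}.$$
The average of $D_T$ is at least $I(V;T|B=0)$, and the average of $D_S$ equals $I(V;S|B=0)$. This proves (24).

*Part 1.* For every $V$,
$$I(V;T)-I(V;S)\le H(T|S)\le(\gamma+(1-\gamma)\delta)\ln2.$$
Equality holds throughout for $V=T$ and $X$ uniform and independent of $S$. This choice also has $I(V;Y_1)-I(V;Z)=\frac34H(T)\ge\frac34\ln2$, which exceeds the bound just displayed. Hence $C_1=(\gamma+(1-\gamma)\delta)\ln2$.

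Keep this $X$ and $V$. Let $\Gamma$ be an independent Bernoulli variable with mean $d=\gamma/(3(1-\gamma))$. Let $\tilde T=T\bmod2$ if $T\in\{2,3\}$ or $\Gamma=1$, and let $\tilde T$ be an independent fair bit otherwise. Then $U=(\Gamma,\tilde T)$ satisfies $U-V-(X,S)$, and
$$I(U;T)=(\gamma+(1-\gamma)d)\ln2=\tfrac43\gamma\ln2,\qquad I(U;S)\le(1-\gamma)d\ln2=\tfrac13\gamma\ln2.$$
Since $I(U;Y_2)=\frac12I(U;T)$ and $I(U;Z)=\frac14I(U;T)$, we get $I(U;Y_2)-c(U)=\frac\gamma3\ln2$. By Theorem 3,
$$\big(C_1,\ \tfrac\gamma3\ln2\big)\in\mathcal C^{\rm c},\qquad\big(C_1-\tfrac\gamma3\ln2,\ \tfrac\gamma3\ln2\big)\in\mathcal C^{\rm nc}.$$
Deterministic encoders suffice by Theorem 1, because $I(X,S;Z)\le\frac14\ln4<\ln2\le H(S)$.

To bound $C_2$ from above, let $V$ attain (21) for $j=2$. Then $\frac12I(V;T)-I(V;S)\ge C_2$ and $\frac14I(V;T)\ge C_2$. For $1/2\le\lambda<1$, add $4\lambda-2$ times the second inequality to the first. By (24),
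$$(4\lambda-1)C_2\le g(\lambda).$$
Taking $\lambda=1-\delta^{1/4}$ gives $C_2\le(1+o(1))\frac\gamma3\ln2$.

*Part 2.* Fix $p(v,x^k|s^k)$. Let $T_{[\lambda]}^k$ be the result of reading each cell independently with probability $\lambda$, and put
$$\psi(\lambda)=I(V;T_{[\lambda]}^k)-I(V;S^k).$$
With $V_i=(V,T_{[\lambda]}^{i-1},S_{i+1}^k)$, subadditivity and the telescoping used in (19) give
$$\psi(\lambda)\le\sum_{i=1}^k\big[\lambda I(V_i;T_i)-I(V_i;S_i)\big]\le k\,g(\lambda).$$

Read each cell once with probability $1/2$, and independently a second time with probability $\beta=k/(k+1)$. This is equivalent to one reading with probability $\lambda=1-\frac1{2(k+1)}$. All the second readings succeed with probability $\beta^k\ge1/e$, and the first readings are available in every case. Hence
$$\psi(\lambda)\ge\beta^k\psi(1)+(1-\beta^k)\psi(1/2).$$
We conclude that
$$\psi(1/2)\ge0\quad\Longrightarrow\quad\frac{\psi(1)}k\le e\big(\gamma\ln2+(k+1)\delta^2\big). \tag{25}$$

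A pair satisfying (22) has $R_j\le C_j$, by Theorem 1 applied to one receiver on the $k$-fold channel. If $R_2>0$, then $\psi(1/2)>0$, and (25) gives $R_1=o(\delta)$ uniformly when $k=o(1/\delta)$. Whether or not $R_2>0$, we therefore have $R_1/C_1+R_2/C_2\le1+o(1)$. This linear inequality extends to the closed convex hull.

*Part 3.* Each of the four regions in [1] consists of nonnegative pairs. Membership in any of them requires a variable $V$, with $V-(X,S)-(Y_1,Y_2,Z)$, such that $I(V;Y_2)\ge I(V;S)$ and $R_1\le I(V;Y_1)-I(V;S)$. Applying (25) with $k=1$ gives $R_1\le e(\gamma\ln2+2\delta^2)=O(\delta^{3/2})$. $\square$

**Remark 2:** The converse in [1] removes a conditioning as though $S_i$ were independent of $(M_1,M_2,S_{i+1}^n,Y_2^{i-1},Z_{i+1}^n)$. With non-causal CSI, inputs at other times can depend on $S_i$, so this independence can fail. Parts 1 and 2 show that adding positive parts and time sharing does not repair the stated outer bounds.

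**Remark 3:** The converse in (21) is stronger than the minimum of the Gel'fand–Pinsker capacity and $\max I(X,S;Y_j|Z)$. For receiver 2 of the memory, the construction above with $d=0$ shows that the first quantity is at least $\frac\gamma2\ln2$. The second is at least $\frac14\ln2$. The secrecy capacity is only $(1+o(1))\frac\gamma3\ln2$.

## V. Conclusion

We determined the secrecy capacity region of regular erasure-advantage BCs with non-causal transmitter CSI, for stochastic encoders and every two-receiver RMSI configuration. On this class the penalty $\max\{I(V;S),I(V;Z)\}$ used in [1] is correct, but the two receivers need separate, nested auxiliary variables. With complementary RMSI, forcing them to share one variable loses exactly a factor of two in the worst case when time sharing is allowed. The converse uses both the erasure structure and the regularity condition, and it does not settle general degraded channels.
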